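# Optimal Methods for Sampling Pages Uniformly from a Directed Web Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two algorithms for drawing a uniformly random page from a strongly connected directed graph. They improve on Rusmevichientong *et al.* (2001), whose guarantee for directed graphs concerns expected counts and holds only in the limit. The first algorithm (EXACT-SAMPLE) watches one random walk, stores a constant number of addresses, and returns an *exactly* uniform page. Given bounds $H$ on the hitting time and $N$ on the number $n$ of pages, it takes $O(H\log(2N/n))$ expected steps. We prove that this is optimal for such an observer, even with unlimited memory. The second algorithm (COUNT-SAMPLE) also reads the number of links into each page it visits, but not their sources. It returns a nearly uniform page after a number of downloads that is quadratic in the pointwise mixing time of the backward walk and has no separate dependence on $n$. We prove a matching lower bound when the stationary probabilities of that walk are within a constant factor of one another.

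## Introduction

Statistics about a large linked collection are usually estimated from a sample. A crawler finds pages only by following links, so it meets popular pages too often. This bias is hardest to remove on directed graphs, where no local formula gives the frequency with which a random walk visits a page.

Henzinger *et al.* (2000) reweight a crawl by estimated PageRank, and Bar-Yossef *et al.* (2000) walk on a regularized, undirected version of the web. Rusmevichientong *et al.* (2001) give two further methods. Their DIRECTED-SAMPLE estimates stationary probabilities by auxiliary crawls. Their main theorem says that all pages have the same expected number of occurrences in the sample as the crawl lengths tend to infinity, and they leave the convergence time open. Their UNDIRECTED-SAMPLE has an explicit rate, but it needs the list of links into each page.

Later work has clarified the undirected case. For constant accuracy, the cost is of the order of the mixing time multiplied by the average degree (Chierichetti *et al.* 2016; Chierichetti & Haddadan 2018). Less is known about directed graphs. Ribeiro *et al.* (2012) rely on occasional jumps to uniformly random pages. Kanade *et al.* (2017) show that estimating the size can take $\Omega(n)$ queries despite rapid mixing. The closest work is that of Lee, Kang, and Eun (2019). They observe that in-degrees, such as follower counts, are often available when inbound lists are not. They use these counts to build history-dependent walks whose empirical distribution converges to the uniform one in the long run.

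In this paper, we prove finite-time guarantees with and without in-degrees. EXACT-SAMPLE uses no inbound information and has no bias at all. Running it $K$ times gives $K$ independent uniform pages, so each page has expected count exactly $K/n$. COUNT-SAMPLE works in the model of Lee *et al.* and need not visit more than a tiny part of the graph. Its cost is polylogarithmic in $n$ whenever the out-degrees, the mixing time of the backward walk, and the ratios of that walk's stationary probabilities are polylogarithmic.

In the **Lower Bounds and Comparisons** Section, we prove the two lower bounds and discuss the origins of our techniques. The second bound shows that the quadratic dependence on mixing time is inherent, in contrast with the undirected case.

## Setup and Notation

Let $\mathcal S$ be a set of $n\ge2$ pages with a starting page $s$. We write $u\to v$ for a link, and $d^+(u)$ and $d^-(u)$ for the out-degree and in-degree. Self loops are allowed, but parallel links are not.

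**Assumption 1** *The graph is strongly connected.*

The random walk follows a uniformly chosen outbound link at each step. Let $t_{\rm hit}$ be the largest expected time it takes to get from one page to another. The first-visit times of the pages other than $s$ are distinct positive integers. Hence $(n-1)t_{\rm hit}\ge n(n-1)/2$, so $n\le2t_{\rm hit}$.

We consider two kinds of access.

- A *passive* algorithm sees the addresses along one run of the walk from $s$, and returns one of them.
- A *counting crawler* may download $s$ or any page whose address it has seen. Downloading $u$ reveals its outbound links and the number $d^-(u)$. The crawler returns a page that it has downloaded.

A *word* of memory holds an address, a degree, or an integer polynomially bounded in the design parameters.

Both algorithms repeat independent, identically distributed rounds until one succeeds. By Wald's identity, the expected total cost is the expected cost of a round divided by its success probability.

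Both also need to divide by a probability that can be simulated but not computed. An *$f$-coin* is a repeatable experiment that shows heads with probability $f$. The following lemma adapts the Bernoulli factory of Huber (2016).

**Lemma 1** *Suppose we have an $f$-coin and a $g$-coin, where $f>0$ and $g\le Af$ for a known $A\ge1$. Then we can produce heads with probability exactly $g/(4Af)$, using at most $50/f$ flips of these coins in expectation. The procedure keeps two counters whose maximum values have expectation $O(1)$.*

**Proof.** Put $c_j=j/(2A(j+1))$. Start with $i=j=1$ and repeat the following.

- With probability $1/2$, flip the $f$-coin, and on heads increase $i$ by one. Otherwise flip the $g$-coin, and on heads decrease $i$ by one with probability $c_j$.
- If $i=0$, return heads.
- If $i=(j+1)^2$, increase $j$ by one with probability $(c_j/c_{j+1})^i$, and otherwise return tails.

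Let $r_j=c_jg/f\le1/2$. The drift of $i$ per flip is $(f-c_jg)/2\ge f/4$. So stage $j$, if reached, lasts at most $4(j+1)^2/f$ flips in expectation. Since $c_j/c_{j+1}=1-(j+1)^{-2}$, stage $j$ is reached with probability at most $e^{1-j}$. The bounds on flips and counters follow from $\sum_{j\ge1}e^{1-j}(j+1)^2<12.5$.

Now consider $r_j^i$, taken to be $1$ after returning heads and $0$ after returning tails. A flip changes it in expectation by
$$\tfrac12\,r_j^{i-1}(1-r_j)(c_jg-fr_j)=0.$$
The end of a stage also preserves its expectation, because $(c_j/c_{j+1})^ir_{j+1}^i=r_j^i$. It is therefore a bounded martingale, and the probability of heads is its initial value $r_1=g/(4Af)$. ■

## Algorithm EXACT-SAMPLE and Analysis

The algorithm selects a page by its hash value, so repeated visits give a page no advantage. Some bias remains, because a finite crawl misses pages and a short hash function is not fully random. However, we can replay the selection with any chosen page forced to have any chosen hash value. This gives a coin for the bias, which Lemma 1 divides out.

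There are two integer design parameters, $H\ge t_{\rm hit}$ and $N\ge n$. The choice $N=2H$ is always valid. Let $M$ be the least power of two with $M\ge160N$. We use four ingredients, with fresh randomness at each use.

*Hashes.* Pad the addresses to a common length $b\ge\log_2M$ and regard them as elements of $GF(2^b)$. Choose $a,c$ uniformly from this field. Let $h(x)\in\{1,\dots,M\}$ be one plus the number formed by the first $\log_2M$ bits of $ax+c$. These values are uniform and pairwise independent. To draw $h$ conditioned on $h(x)=y$, choose $a$ uniformly and choose $ax+c$ uniformly among the elements with the required prefix.

*Tours.* A tour starts at $s$, watches the walk for $20H$ steps, and then waits until the walk is at $s$. Successive tours are independent and identically distributed, with expected length at most $21H$. Let $R$ be the set of pages watched, including $s$. This set is never stored. By Markov's inequality,
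$$\Pr\{x\notin R\}\le1/20,\qquad\forall x\in\mathcal S.\tag{1}$$

*Proposals.* Draw a hash and run a tour. With probability $1/2$, propose the page of $R$ with the least hash value. Otherwise, draw $Y$ in advance with $\Pr\{Y=y\}=1/(y(y+1))$ for $1\le y\le M$, and propose a page of $R$ with hash value $Y$. If no value of $Y$ is drawn, or no such page exists, propose nothing. Ties go to the page seen first. Define
$$f(x,y)=\Pr\{x\text{ is proposed}\mid h(x)=y\}.$$
One tour with a conditioned hash gives an $f(x,y)$-coin.

*Gates.* A probe at level $y$ draws a hash and runs a tour. It is *quiet* if no page of $R$ has hash value at most $40y$. The gate at level $y$ makes up to $\lceil10\ln(y+1)\rceil$ probes. It fails as soon as the quiet probes are outnumbered by the others, and passes if this never happens. Let $g(y)$ be the probability of passing. The gate suppresses the large values of $y$, where $f$ may be small, without requiring knowledge of $n$.

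**Algorithm EXACT-SAMPLE**

1. Make a proposal. If there is none, start again. Otherwise let $x$ be the proposed page and $y$ its hash value.
2. Run the gate at level $y$. If it fails, start again.
3. Apply Lemma 1 to the $f(x,y)$-coin and the $g(y)$-coin with $A=5$. On heads return $x$, and otherwise start again.

**Proposition 1** *EXACT-SAMPLE is passive and returns each page with probability exactly $1/n$. Its expected number of steps is*
$$O\!\left(H\log\frac{2N}{n}\right).$$
*It stores $O(1)$ words and the two counters of Lemma 1.*

Thus, when $n$ and $t_{\rm hit}$ are known within constant factors, an exact sample costs $O(t_{\rm hit})$ steps. The proof applies unchanged to any finite irreducible Markov chain. It rests on two lemmas.

**Lemma 2** *We have $f(x,y)\ge1/(5(y+1)^2)$ for all $x$ and $y$. If $y\le M/(2n)$, then $f(x,y)\ge1/5$.*

**Proof.** Condition on $h(x)=y$. The tour is independent of $h$, and every other hash value remains uniform. Some other page has value $y$ with probability at most $n/M\le1/2$. By (1), the second proposal rule therefore contributes at least
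$$\frac12\cdot\frac1{y(y+1)}\cdot\frac{19}{20}\cdot\frac12 .$$
If $y\le M/(2n)$, some other page has value at most $y$ with probability at most $1/2$. The first rule then contributes at least $\frac12\cdot\frac{19}{20}\cdot\frac12>\frac15$. ■

**Lemma 3** *If $y\le M/(160n)$, then $g(y)\ge2/3$. If $y>M/(2n)$, then $g(y)\le(y+1)^{-2}$. At every level, the gate uses at most $\ell=\lceil10\ln(M/n)\rceil$ tours in expectation.*

**Proof.** Let $q$ be the probability that a probe is quiet. In an unending sequence of probes, let $Z_j$ be the number of quiet ones minus the number of others among the first $j$.

If $y\le M/(160n)$, then $q\ge1-40yn/M\ge3/4$. The walk $Z_j$ ever reaches $-1$ with probability $(1-q)/q\le1/3$, which proves the first claim.

Suppose $y>M/(2n)$. We show that $q\le1/5$. If $40y\ge M$, then $q=0$, so assume otherwise. By (1) and Markov's inequality, $\Pr\{|R|<n/2\}\le1/10$. Given a set $R$ with $|R|\ge n/2$, the number of its pages with hash value at most $40y$ has mean at least $10$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality shows that it is zero with probability at most $1/10$. Hence $q\le1/5$.

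The gate then survives $j$ probes with probability at most
$$\Pr\{Z_j\ge0\}\le E[2^{Z_j}]=\left(2q+\frac{1-q}2\right)^j\le(4/5)^j.$$
Since $10\ln(5/4)>2$, this gives $g(y)\le(y+1)^{-2}$. It also bounds the expected number of probes by $5\le\ell$.

Finally, if $y\le M/(2n)$, then $y+1\le M/n$, so the gate makes at most $\ell$ probes. ■

**Proof of Proposition 1.** Lemmas 2 and 3 give $f(x,y)>0$ and $g(y)\le5f(x,y)$ for all $x$ and $y$, so Lemma 1 applies. A round returns $x$ with probability
$$\sum_{y=1}^M\frac{f(x,y)}M\cdot g(y)\cdot\frac{g(y)}{20f(x,y)}=\frac1{20M}\sum_{y=1}^Mg(y)^2 .$$
This does not depend on $x$, so the output is exactly uniform. By Lemma 3, a round succeeds with probability at least
$$\frac n{20M}\left\lfloor\frac M{160n}\right\rfloor\frac49\ge\frac1{14400}.$$

Steps one and two use at most $1+\ell$ tours in expectation. Each flip in step three uses at most $\ell$ tours in expectation, so that step contributes at most
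$$\sum_{x,y}\frac{f(x,y)}M\,g(y)\,\frac{50\ell}{f(x,y)}
=\frac{50\ell n}M\sum_yg(y)
\le\frac{50\ell n}M\left(\frac M{2n}+1\right)\le50\ell .$$
The expected total is $O(\ell)$ tours, or $O(H\ell)$ steps, and $\ell=O(\log(2N/n))$.

Apart from the counters of Lemma 1, the algorithm holds one hash function, a constant number of addresses, and a constant number of integers of size $O(H+M)$. ■

## Algorithm COUNT-SAMPLE and Analysis

Since $t_{\rm hit}\ge n/2$, EXACT-SAMPLE takes at least linear time. In this section we use in-degrees to avoid that cost.

The *backward walk* follows a uniformly chosen inbound link. Its transition matrix is
$$B_{vu}=\begin{cases}1/d^-(v)&\text{if }u\to v,\\0&\text{otherwise.}\end{cases}$$
Let $\nu$ be its stationary distribution, and let $\kappa=\max\nu/\min\nu$. A counting crawler cannot run this walk. However, once the walk has mixed, $(B^T)_{vs}$ is almost the same for every $v$. It therefore suffices to sample from a *column* of $B^T$, and this can be done by moving forward along links.

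Define the *load*
$$L_k(u)=\sum_v(B^k)_{vu}.$$
This is the expected number of backward walkers at $u$ after $k$ steps, when one starts from each page.

There are three positive integer design parameters:

- a horizon $T$ with $L_T(s)>0$;
- a bound $\Lambda\ge L_k(u)$, valid for all $u$ and $0\le k\le T$;
- a lower bound $\delta$ on the in-degrees, for which $\delta=1$ is always valid.

For the analysis, let $\rho\ge1$ be such that all out-degrees are at most $\rho\delta$.

To *expand* a particle at $u$, download $u$ and treat each link $u\to v$ independently. With probability $1/\delta$, download $v$, and in that case create a child particle at $v$ with probability $\delta/d^-(v)$. Each link thus yields a child with probability $1/d^-(v)$. An expansion costs at most $1+\rho\le2\rho$ downloads in expectation.

**Algorithm COUNT-SAMPLE**

1. Place a particle at $s$ and grow $T$ generations by expansion. Mark each particle of generation $T$ independently with probability $\theta=1/(2T\Lambda)$.
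2. Unless exactly one particle is marked, start again. Let $\gamma=(u_0=s,u_1,\dots,u_T)$ be its line of ancestry.
3. Define an $f(\gamma)$-coin as follows. Grow a new tree in which the births along $\gamma$ are forced, mark the other particles of generation $T$ as before, and show heads if none is marked.
4. Apply Lemma 1 to this coin with $g=1$ and $A=2$. On heads return $u_T$, and otherwise start again.

**Proposition 2** *COUNT-SAMPLE returns $v$ with probability exactly $(B^T)_{vs}/L_T(s)$. In particular, if*
$$\left|\frac{(B^T)_{vs}}{\nu(s)}-1\right|\le\eta\le\frac13,\qquad\forall v\in\mathcal S,\tag{2}$$
*then every page is returned with probability between $(1-3\eta)/n$ and $(1+3\eta)/n$. The expected number of downloads is*
$$O\!\left(\rho\,\Lambda\,T^2\max_{0\le k\le T}\frac{L_k(s)}{L_T(s)}\right).$$
*Any $\Lambda\ge\kappa$ is valid, and $\Lambda=\lceil\kappa\rceil$ gives $O(\rho\kappa^2T^2)$. The algorithm stores $O(T)$ words and the two counters of Lemma 1.*

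**Proof.** Particles correspond to distinct paths from $s$, and all birth and marking decisions are independent. A path $\gamma$ is present with probability
$$w(\gamma)=\prod_{k=1}^T\frac1{d^-(u_k)}.$$
This is also the probability that the backward walk from $u_T$ retraces $\gamma$. Summing over the paths that end at $v$ gives $(B^T)_{vs}$. In the same way, a particle at $u$ has $L_j(u)$ expected descendants $j$ generations later.

Condition on $\gamma$ being present and marked. The rest of the tree then has the law used in step three. Every other particle of generation $T$ has a last ancestor $u_k$ on $\gamma$, with $k<T$. The expected number of other marked particles is therefore at most
$$\theta\sum_{k<T}L_{T-k}(u_k)\le\theta T\Lambda=\frac12 .$$
Hence $f(\gamma)\ge1/2$, and Lemma 1 applies. A round selects and accepts $\gamma$ with probability
$$\theta\,w(\gamma)f(\gamma)\cdot\frac1{8f(\gamma)}=\frac{\theta\,w(\gamma)}8 .$$
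This proves the output law and shows that a round succeeds with probability $\theta L_T(s)/8$. Under (2), each output probability lies between $\frac{1-\eta}{1+\eta}\cdot\frac1n$ and $\frac{1+\eta}{1-\eta}\cdot\frac1n$, which gives the stated accuracy.

Step one costs at most $2\rho\sum_{k<T}L_k(s)$ downloads in expectation. Step four is reached with probability at most $\theta L_T(s)$ and then uses at most $100$ flips in expectation. A flip makes at most
$$\sum_{k<T}\ \sum_{0\le j<T-k}L_j(u_k)\le T^2\Lambda$$
expansions in expectation. Dividing by the success probability bounds the expected total by
$$32\rho\Lambda T\sum_{k<T}\frac{L_k(s)}{L_T(s)}+1600\rho\Lambda T^2 .$$

Stationarity says that $\sum_v\nu(v)(B^k)_{vu}=\nu(u)$, so
$$\frac{\nu(u)}{\max\nu}\le L_k(u)\le\frac{\nu(u)}{\min\nu}.$$
Thus $L_k(u)\le\kappa$ and $L_k(s)/L_T(s)\le\kappa$.

For the memory bound, grow each tree depth first. Store $\gamma$, the current path, and a position in the link list of each page on that path. Downloading a page again on backtracking changes the cost by only a constant factor. ■

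Suppose the backward walk is within total variation distance $1/4$ of $\nu$ after $t$ steps from every start. After $kt$ steps the distance is at most $2^{-k}$. Since $\nu(s)\ge1/(\kappa n)$, condition (2) holds with $T=t\lceil\log_2(\kappa n/\eta)\rceil$. The general bound in Proposition 2 assumes nothing about the forward walk, and it needs a lower bound on the load only at $s$.

## Lower Bounds and Comparisons

We first show that neither running time can be improved in general. We then relate the algorithms to earlier methods.

### EXACT-SAMPLE

**Proposition 3** *Let $2\log_2H\le n\le N\le H/6$. Suppose a passive algorithm returns an exactly uniform page on every strongly connected graph with at most $N$ pages and $t_{\rm hit}\le H$. Then on some such graph with $n$ pages, its expected number of steps is at least*
$$\frac H{48}\log_2\frac{2N}n .$$

**Proof.** Let $k=\lfloor\log_2(H/8)\rfloor$, so that $2^k>H/16$ and $1\le k\le n/2-3$. The graph $G$ is the directed cycle $0\to1\to\dots\to n-1\to0$, with an additional link $i\to0$ for each $0\le i<k$. The start is $s=0$. If $N>n$, form $G'$ by adding a second route from $k$ to $0$ through $N-n$ new pages. If $N=n$, let $G'=G$.

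In either graph, the walk reaches $0$ within $N$ steps from any page. A lap from $0$ to $k$ and back takes at most $2^{k+1}+N$ expected steps, and it visits any given page with probability at least $1/2$. Hence
$$t_{\rm hit}\le N+2(2^{k+1}+N)\le H.$$

Run the algorithm on $G$. Let $\tau$ be its stopping time and $V$ the number of visits to $k$ up to time $\tau$. At least half of the pages can be seen only after reaching $k$, so $E[V]\ge1/2$.

A finite trajectory of $G$ with $V$ visits to $k$ is at least $2^{-V}$ times as likely in $G'$ as in $G$. The algorithm treats it identically in the two graphs. On $G'$ it must return a page of $G$ with probability $n/N$, so by Jensen's inequality
$$n/N\ge E[2^{-V}]\ge2^{-E[V]} .$$
Together, the two bounds give
$$E[V]\ge\max\left\{\tfrac12,\log_2(N/n)\right\}\ge\tfrac13\log_2(2N/n).$$

Each visit counted by $V$ completes a run of $k$ forward moves that began at page $0$ at some time $t<\tau$. Given the history up to time $t$, such a run has probability $2^{-k}$. Therefore $E[V]\le2^{-k}E[\tau]$, and the bound follows. ■

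### COUNT-SAMPLE

Let $\mathcal C(T,\rho)$ consist of the instances $(G,s,\delta)$ in which all in-degrees are at least $\delta$, all out-degrees are at most $\rho\delta$, $\kappa\le3$, and (2) holds with $\eta=1/100$. On this class, COUNT-SAMPLE has relative error at most $3/100$ and makes $O(\rho T^2)$ expected downloads.

**Proposition 4** *Let $T\ge32$ and $\rho\ge6$. Suppose a counting crawler, which may be told $n$, has output within total variation distance $1/10$ of uniform on every instance in $\mathcal C(T,\rho)$. Let $\bar q$ be the supremum over the class of its expected number of downloads. Then $\bar q=\Omega(\rho T^2)$. If the crawler does not read in-degrees, then $\bar q=\infty$.*

The proof uses two weakly linked communities. Exchanging their sizes changes what a crawler sees locally by a relative amount of only $O(1/T)$.

Put $r=\lfloor T/4\rfloor\ge8$, $\sigma=\rho/6\ge1$, and $D=m^{2/5}$. In the construction, asymptotic notation refers to $m\to\infty$ with the other parameters fixed. There are $3m$ pages, with uniformly permuted addresses. The community sizes $(n_1,n_2)$ are $(2m,m)$ in *case one* and $(m,2m)$ in *case two*. Writing $c'$ for the community other than $c$, let
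$$x_c=\frac{\frac12-\frac{n_{c'}}{rn_c}}{1-\frac1{4\sigma}}\in\left[\frac14,\frac23\right].$$
The values of $x_c$ in the two cases differ by at most $2/r$.

Community $c$ has $\lfloor(2\sigma-x_c)n_c/(4\sigma)\rfloor$ *heavy* pages, and the rest are *light*. By the choice of $x_c$, it has $x_cn_c+n_{c'}/r+O(1)$ light pages. This defines four *types*, each containing $\Theta(m)$ pages. Assign weights as follows.

| Type $j$ | light in $c$ | heavy in $c$ | light in $c'$ | heavy in $c'$ |
|---|---|---|---|---|
| $a_c(j)$ | $x_c$ | $2\sigma-x_c$ | $1/r$ | $0$ |

For $u$ in community $c$ and $v$ of type $j$, include the link $u\to v$ independently with probability $p_{uv}=Da_c(j)/|j|$, where $|j|$ is the number of pages of that type. Let $s$ be a heavy page of community 1, and let $\delta=\lceil D/2\rceil$.

In both cases, every page has expected out-degree $D(2\sigma+1/r)$. In both cases, the expected in-degree is $D+o(1)$ for a light page and $4\sigma D+o(1)$ for a heavy page.

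**Lemma 4** *In either case, the instance belongs to $\mathcal C(T,\rho)$ with probability $1-o(1)$.*

**Proof.** By Chernoff bounds and a union bound, the following statements hold simultaneously with probability $1-o(1)$, with errors uniform over pages.

(i) The number of links from any page to any type, and from any type to any page, is $1+o(1)$ times its mean. Each such mean is either zero or $\Theta(D)$.

(ii) Any two pages, equal or not, are joined by $O(\log m)$ paths of length two. The mean here is $o(1)$.

(iii) For all pages $u,v$ and types $i,j$, the number of paths $u\to a\to b\to v$ with $a\in i$ and $b\in j$ is
$$(1+o(1))\sum_{a\in i,\,b\in j}p_{ua}p_{ab}p_{bv}.$$

To verify (iii), note that the sum is either zero, in which case there are no paths, or $\Theta(m^{1/5})$. In the latter case, expose the links leaving $u$ and entering $v$, whose numbers obey (i). The number of paths with $a,b\notin\{u,v\}$ is then binomial, with mean $1+o(1)$ times the sum. By (ii), only $O(\log m)$ other paths exist.

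Statement (i) gives the degree conditions. Define $\bar B_{vu}=p_{uv}/\sum_wp_{wv}$. Statements (i) and (iii) give $(B^3)_{vu}=(1+o(1))(\bar B^3)_{vu}$. Entries of positive powers of $\bar B$ depend only on types, so induction using (i) gives
$$(B^T)_{vu}=(1+o(1))(\bar B^T)_{vu}.$$

After any step of $\bar B$, the position is uniform within its community. From the uniform distribution on community $c$, the next step changes community with probability $n_{c'}/(rn_c)+o(1)$. The limiting two-state chain has second eigenvalue $1-5/(2r)$. Its stationary masses are $4/5$ on the larger community and $1/5$ on the smaller. From any start, its relative error after $T-1\ge3r$ steps is at most $4e^{-7.5}<0.0023$.

Let $\bar\nu(u)$ equal $2/(5m)$ on the larger community and $1/(5m)$ on the smaller. For large $m$, every entry $(B^T)_{vu}$ is within a factor $1\pm0.003$ of $\bar\nu(u)$. In particular, the graph is strongly connected. The average $\nu(u)=\sum_v\nu(v)(B^T)_{vu}$ lies in the same range. This gives $\kappa\le3$ and (2) with $\eta=1/100$. ■

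Next, define an *idealized crawl* on a random tree rooted at a heavy page of community 1. Each page lists a Poisson number of new random addresses, with mean $D(2\sigma+1/r)$. The children of a page in community $c$ have independent types with law $a_c(\cdot)/(2\sigma+1/r)$. A page reports an in-degree that is Poisson with mean $D$ if it is light and $4\sigma D$ if it is heavy, plus one if it is not the root.

**Lemma 5** *Fix $q$. In either case, the first $q$ downloads, together with the types of the downloaded pages, can be coupled to agree with the idealized crawl with probability $1-o(1)$.*

**Proof.** When a page is first downloaded, expose all links into and out of it, without showing the crawler the sources of inbound links. Call $s$ and the endpoints of exposed links *touched*. With probability $1-o(1)$, only $O(D)$ pages are ever touched.

Unexposed links remain independent, each with probability $O(D/m)$. Consider a newly downloaded page. With probability $1-O(D^2/m)=1-o(1)$, it has no new link to or from a touched page, and no pair of opposite links. As long as this holds at each download, every listed page is joined to the previously exposed graph only by the link from its parent.

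The numbers of new links to and from the untouched pages of each type are independent binomials. Omitting the touched pages changes their means by $O(D^2/m)$. A $\mathrm{Bin}(k,p)$ variable is within total variation distance $kp^2$ of a Poisson variable with the same mean, and here $kp^2=O(D^2/m)$. So we may replace these counts by independent Poisson variables, with the idealized total means, at a cost of $o(1)$.

Addresses are assigned uniformly. Given the total out-degree, Poisson splitting therefore makes the types at the listed addresses independent, with the stated law. Summing the errors over $q$ downloads completes the coupling. ■

**Proof of Proposition 4.** Suppose $\bar q<\infty$, and let $q=\lfloor30\bar q\rfloor$. Let $F$ be the event that the crawler stops within $q$ downloads and returns a page of community 1. By Lemma 4 and Markov's inequality, its probabilities in the two cases satisfy
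$$\Pr\nolimits_1(F)\ge\frac23-\frac1{10}-\frac1{30}-o(1),\qquad
\Pr\nolimits_2(F)\le\frac13+\frac1{10}+o(1).$$
By Lemma 5, the two idealized transcripts, with the types of downloaded pages included, are at total variation distance at least $1/10-o(1)$.

Given the transcript so far, the case affects only the law of the type of the next new page. The two laws differ in two entries. Each differs by at most $1/(r\sigma)$, and each is at least $1/(12\sigma)$. Their relative entropy is at most their $\chi^2$-divergence, which is at most $24/(\sigma r^2)$. The chain rule and Pinsker's inequality give
$$\frac1{10}-o(1)\le\sqrt{\frac{12q}{\sigma r^2}} .$$
Letting $m\to\infty$ yields $\bar q\ge\sigma r^2/36000=\Omega(\rho T^2)$.

Now suppose the crawler ignores in-degrees and $\bar q<\infty$. Take $q=\lfloor100\bar q\rfloor$. In the idealized crawl, everything it reads is independent of the types. Whichever page it chooses is therefore heavy with probability at least
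$$\frac{2\sigma-2/3}{2\sigma+1/8}>0.62 .$$
It stops within $q$ downloads with probability at least $0.99-o(1)$. By Lemma 5, for large $m$ it returns a heavy page with probability above $0.61$. But at most half of the pages are heavy, so Lemma 4 bounds this probability by $0.6+o(1)$, a contradiction. ■

### Comparison with Earlier Methods

Choosing the item of least hash value is the min-wise method (Broder *et al.* 2000; Indyk 2001). Applied to a crawl long enough to cover the graph with high probability, it gives an approximately uniform page in little memory. EXACT-SAMPLE removes the remaining error and does not need to cover the graph. Its use of pairwise independence follows the isolation idea of Valiant and Vazirani (1986).

Lovász and Winkler (1995) and Propp and Wilson (1998) sample exactly from an unknown chain, but their target is its stationary distribution. Flegal and Herbei (2012) use Bernoulli factories for that same target. Göbel *et al.* (2024) make an approximate sampler exact by occasionally computing its output law, which a passive observer cannot do.

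The weights $1/d^-(v)$ in COUNT-SAMPLE are those that Lee *et al.* (2019) use for the uniform target. They also appear in Pitt's (1987) extension of Knuth's (1975) estimator to acyclic graphs. Replacing path weights by a population of particles is a classical device (see Aldous & Vazirani 1994), and Wang *et al.* (2020) use related randomized propagation to estimate a column of the PageRank matrix. The backtracking walk of Sinclair and Jerrum (1989) is another way to sample from a weighted tree. It is approximate and calls for two-sided estimates of subtree weights.

Finally, COUNT-SAMPLE extends the principle of UNDIRECTED-SAMPLE to directed graphs. On an undirected graph with self loops, $B$ is the ordinary walk, and reversibility gives
$$(B^T)_{vs}=(B^T)_{sv}\,\frac{d^-(s)}{d^-(v)}.$$
The output law in Proposition 2 is then the law of the walk reweighted by inverse degree, as in Rusmevichientong *et al.* (2001).

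## Conclusion

The limiting guarantee of DIRECTED-SAMPLE can be replaced by exact uniformity in finite expected time, with a constant number of stored addresses. The optimal cost for a passive algorithm is $\Theta(H\log(2N/n))$ in the range of Proposition 3. With inbound counts, nearly uniform sampling on $\mathcal C(T,\rho)$ takes $\Theta(\rho T^2)$ downloads. Without them, no bound independent of $n$ exists on that class.

Both algorithms require valid bounds as parameters, and $t_{\rm hit}$ or $\kappa$ can be exponentially large on some graphs. We have not optimized the constants or run experiments. The optimal dependence on $\kappa$ and on the accuracy for counting crawlers remains open.
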